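# Global Error Bounds for Convex Inequality Systems with a Variable Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given finite convex functions $g_1,\dots,g_m$ on $\Re^n$, we ask for which vectors $b$ the system $g(x)\le b$ has a global Lipschitzian error bound. We show that these vectors form an $F_\sigma$ set lying between an upward closed open convex set and its closure, and that every set of this kind occurs, already for smooth functions of $m+1$ variables. For $n\ge2$ and under the Slater condition, a failure of the error bound is always witnessed by at most $n-1$ of the inequalities, and this number cannot be lowered. For each $n\ge 2$ and each $m$, we then describe exactly the sets that occur for systems solvable for all $b$. For example, there are smooth convex functions $g_1,g_2$ on $\Re^3$ such that the system $g_1\le0$, $g_2\le\beta$ is strictly feasible for every $\beta$ and has a global error bound precisely when $\beta$ is rational.

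## 1 Introduction

Let $g_1,\dots,g_m:\Re^n\to\Re$ be convex functions. For $b\in\Re^m$, define

$$f_b(x)\equiv\max_{1\le i\le m}\,(g_i(x)-b_i),\qquad \mathcal S(b)\equiv\{x\in\Re^n: f_b(x)\le0\}.$$

Let $\gamma(b)$ be the least constant $\gamma\ge0$ such that

$$\operatorname{dist}(x,\mathcal S(b))\le\gamma\, f_b(x)_+\quad\text{for all }x\in\Re^n, \tag{1}$$

with $\gamma(b)\equiv\infty$ if $\mathcal S(b)$ is empty or no such constant exists. We call

$$\mathcal E\equiv\{b\in\Re^m:\gamma(b)<\infty\}$$

the *error bound set* of $g=(g_1,\dots,g_m)$. The goal of this paper is to determine which subsets of $\Re^m$ are error bound sets.

The question is prompted by the work of Lewis and Pang [10]. They characterized (1) for a fixed system, and they gave examples, all built on a parabola, in which it fails despite the Slater condition. Their criterion involves the normal cones at all boundary points of a possibly unbounded set, and it does not indicate how the answers for different right-hand sides are related.

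We find three relations.

1. The bound interpolates: if it holds at several right-hand sides, it holds at every vector strictly above a convex combination of them (Theorem 1).
2. The set $\mathcal E$ is $F_\sigma$, that is, a countable union of closed sets (Theorem 1).
3. For $n\ge2$, a failure at a strictly feasible right-hand side is due to at most $n-1$ inequalities, one fewer than Carathéodory's theorem gives (Theorem 2).

Our main result, Theorem 3, shows that for $n\ge2$ and systems solvable for all $b$ there are no other restrictions, even if the functions are smooth. When the dimension is not prescribed, the description needs no solvability assumption (Corollary 1).

We briefly review related work. For linear systems, Hoffman [7] showed that $\mathcal E$ consists of all feasible right-hand sides. It contains all strictly feasible ones if the solution sets are bounded (Robinson [15]) or the functions are quadratic (Luo and Luo [11]). Ngai [14] treated convex polynomials under an asymptotic qualification. Mangasarian [13] and Auslender and Crouzeix [2] gave asymptotic conditions for more general convex systems. Klatte and Li [8] compared these with a bounded excess condition and with the criterion of [10].

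The persistence of error bounds under small changes of the data has been studied by Luo and Tseng [12], Deng [6], Kruger, López and Théra [9], and Wei, Théra and Yao [17]. For a single inequality, it is familiar that a bound at one level is inherited by the higher levels; see [1, 3] for the underlying subgradient estimates. These works concern particular classes of functions, one inequality, or one system and its small perturbations. To our knowledge, neither the shape of $\mathcal E$ for a general system nor the number $n-1$ has been identified before.

## 2 Preliminary Discussion

The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are componentwise. We write $e$ for the vector of ones, $e_I$ for the indicator vector of $I\subseteq\{1,\dots,m\}$, and $b_I$ for the subvector of $b$ indexed by $I$. Let $\Delta(I)$ be the set of $\lambda\in\Re^m_+$ that vanish outside $I$ and satisfy $e^T\lambda=1$. A set $V$ is *upward closed* if $V+\Re^m_+\subseteq V$.

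Let $\Omega$ be the set of $b$ satisfying the Slater condition, namely $f_b(\hat x)<0$ for some $\hat x$. This set is open and upward closed. For $b\in\Omega$, the inequality (1) holds on each bounded set of points $x$, with a constant depending on the set. To see this, move from $x$ toward $\hat x$, as in [15].

An index $i$ is *active* for $f_b$ at $x$ if $g_i(x)-b_i=f_b(x)$. The subdifferential $\partial f_b(x)$ consists of the convex combinations of vectors $v_i\in\partial g_i(x)$ with $i$ active. For standard facts of convex analysis we refer to [16].

Our basic tool is the following known criterion; see [3]. We include the short proof.

**Lemma 1** *Let $f:\Re^n\to\Re$ be convex, let $S\equiv f^{-1}(-\infty,0]$, and let $\gamma\ge0$. The following statements are equivalent.*

*(a) $S\ne\emptyset$ and $\operatorname{dist}(x,S)\le\gamma f(x)_+$ for all $x$.*

*(b) $\gamma\|v\|\ge1$ whenever $f(x)>0$ and $v\in\partial f(x)$.*

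*If $S\neq\emptyset$, it suffices to verify (b) at points with $0<f(x)<1$.*

Proof. If $f(x)>0$, $v\in\partial f(x)$, and $\bar x$ is the projection of $x$ onto $S$, then

$$f(x)\le f(x)-f(\bar x)\le\|v\|\operatorname{dist}(x,S). \tag{2}$$

Thus (a) implies (b).

Conversely, let $f(x)>0$ and $\gamma'>\gamma$, and let $u$ minimize $f(u)_++\|u-x\|/\gamma'$. Then $f(u)\le f(x)$. If $f(u)>0$, some subgradient at $u$ has norm at most $1/\gamma'$, contrary to (b). Hence $u\in S$ and $\|u-x\|\le\gamma'f(x)$, which gives (a).

If (b) is known only where $0<f<1$, this argument gives the bound where $f<1$. For any other $x$, apply it at $\bar x+\tau(x-\bar x)$ with $\tau>0$ small. There the distance equals $\tau\operatorname{dist}(x,S)$, and the value of $f$ is at most $\tau f(x)$. Q.E.D.

The first example combines a parabolic section of the ice-cream cone with a quadratic inequality, two objects that are contrasted in [10, Section 4.2].

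**Example 1.** For $x=(s,y,t)\in\Re^3$, let $h\equiv\sqrt{y^2+t^2}-t$ and

$$g_1\equiv h+s,\qquad g_2\equiv h-s,\qquad g_3\equiv y^2-t.$$

Here $\Omega=\{b:b_1+b_2>0\}$. We claim that

$$\mathcal E=\{b:b_1+b_2>1\}\ \cup\ \{b:b_1+b_2=1,\ b_3\le1/4\}. \tag{3}$$

Put $\beta\equiv(b_1+b_2)/2$. The system is solvable exactly when $\beta\ge0$, which we assume. Consider points with $\varepsilon\equiv f_b(x)\in(0,1)$.

If at most one of the indices $1,2$ is active, all active functions decrease at rate at least one along one of the directions $(\pm1,0,1)$. All subgradients of $f_b$ then have norm at least $1/\sqrt2$.

Both indices are active exactly when, with $\alpha\equiv\beta+\varepsilon$,

$$s=(b_1-b_2)/2,\qquad y^2=2\alpha t+\alpha^2,\qquad (2\alpha-1)t+\alpha^2\le b_3+\varepsilon.$$

At such points,

$$\nabla h\in\partial f_b(x),\qquad \|\nabla h\|^2=\frac{2\alpha}{t+\alpha},\qquad \frac{\partial h}{\partial t}=-\frac{\alpha}{t+\alpha}.$$

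When $\beta=1/2$, the last of the three conditions reads $2\varepsilon t+\varepsilon^2\le b_3-1/4$. Thus, for $b$ in the right-hand side of (3), $t$ is bounded above and $\alpha>1/2$, so $(0,0,1)$ is a descent direction with a uniform rate. For the remaining $b$, there are such points with $t$ arbitrarily large, and $\nabla h$ tends to zero along them. Lemma 1 proves (3).

In this example the threshold lies strictly inside $\Omega$, and its equation involves two of the three right-hand sides. On the threshold, relaxing the third inequality can destroy the error bound. Theorem 2 accounts for the last two features.

The next example shows that $n$ inequalities may be needed to witness a failure on a bounded set.

**Example 2.** For $n\ge2$, let $g_i(x)\equiv x_i$ for $i<n$, let $g_n(x)\equiv x_n^2-\sum_{i<n}x_i$, and take $b=0$. Then $\mathcal S(0)=\{0\}$, and (1) fails along the $x_n$-axis near the origin. Every proper subsystem has a fixed direction along which all its functions decrease at rate at least one. Hence every proper subsystem has a global error bound.

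## 3 Main Results

We first derive the restrictions on $\mathcal E$ that hold in every dimension, then those that depend on $n$, and finally the converse.

### 3.1 Interpolation of error bounds

Let $c\in\Re^m$ and $\varepsilon\equiv f_c(x)\ge0$. Write $v\in\partial f_c(x)$ as $v=\sum_i\lambda_iv_i$, where $v_i\in\partial g_i(x)$ and $\lambda\in\Delta(I)$ for a set $I$ of active indices. For $b\in\mathcal E$, let $u$ be the projection of $x$ onto $\mathcal S(b)$. Then

$$\lambda^Tb\ge\lambda^Tg(u)\ge\lambda^Tc+\varepsilon+v^T(u-x).$$

Since $f_b(x)\le\varepsilon+\|c-b\|_\infty$, we obtain

$$\varepsilon+\lambda^T(c-b)\le\gamma(b)\,\|v\|\,\big(\varepsilon+\|c-b\|_\infty\big)\quad\text{for all }b\in\mathcal E. \tag{4}$$

**Theorem 1** *Let $g_1,\dots,g_m$ be finite convex functions on $\Re^n$.*

*(a) If $\sum_j\theta_jb^j$ is a convex combination of points of $\mathcal E$ and $c\ge\sum_j\theta_jb^j+\delta e$ with $\delta>0$, then*

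$$\gamma(c)\le\sum_j\theta_j\,\gamma(b^j)\max\left\{1,\frac{\|c-b^j\|_\infty}{\delta}\right\}. \tag{5}$$

*(b) The set $\mathcal U\equiv\operatorname{conv}(\mathcal E)+\Re^m_{++}$ is open, convex and upward closed, and $\mathcal U\subseteq\mathcal E\subseteq\operatorname{cl}(\mathcal U)$. The function $\gamma$ is locally bounded on $\mathcal U$.*

*(c) $\mathcal E$ is an $F_\sigma$ set.*

Proof. Let $\bar\gamma$ be the right-hand side of (5). Averaging (4) over the points $b^j$ gives $\varepsilon+\delta\le\bar\gamma\|v\|(\varepsilon+\delta)$. Thus

$$\bar\gamma\,\|v\|\ge1\quad\text{whenever }f_c(x)\ge0\text{ and }v\in\partial f_c(x). \tag{6}$$

Lemma 1 yields (a), and (b) follows from (a).

For (c), it suffices to show that each set $\{b:\gamma(b)\le N\}$ is closed. Let $b^k\to b$ with $\gamma(b^k)\le N$, and fix $x$. The projections $u^k$ of $x$ onto $\mathcal S(b^k)$ satisfy $\|x-u^k\|\le Nf_{b^k}(x)_+$. They therefore have a cluster point $u$, which lies in $\mathcal S(b)$ and satisfies $\|x-u\|\le Nf_b(x)_+$. Q.E.D.

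### 3.2 Reduction to $n-1$ inequalities

If a polytope in $\Re^n$ misses the origin, its point of least norm is a convex combination of at most $n$ vertices. The next lemma saves one more vertex, at the cost of a factor $\sqrt2$.

**Lemma 2** *Let $n\ge2$, and let $d,y,v_1,\dots,v_p\in\Re^n$ satisfy $d^Ty>0$ and*

$$v_i^Td\le0<v_i^Ty,\qquad i=1,\dots,p.$$

*Let $v$ be the point of least norm in $\operatorname{conv}\{v_1,\dots,v_p\}$. Then some convex combination $v'$ of at most $n-1$ of the $v_i$ satisfies $\|v'\|\le\sqrt2\,\|v\|$.*

Proof. Since $v^Ty>0$, we may scale so that $\|v\|=\|d\|=1$. The hyperplane $H\equiv\{u:u^Tv=1\}$ supports the polytope at $v$. By Carathéodory's theorem, $v$ lies in the relative interior of a simplex $T\subseteq H$ whose vertices are among the $v_i$. We may assume that $T$ has $n$ vertices, since otherwise $v'=v$ will do.

Write $-d=\alpha v+\beta w$, where $w$ is a unit vector orthogonal to $v$, $\beta\ge0$, and $\alpha=-d^Tv\ge0$.

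- If $\alpha\ge\beta$, the point $-d/\alpha=v+(\beta/\alpha)w$ of $H$ has negative inner product with $y$, so it is not in $T$.
- If $\alpha<\beta$, the point $v-w$ of $H$ has inner product $\beta-\alpha>0$ with $d$, so it is not in $T$.

In both cases $H\setminus T$ contains a point within distance one of $v$. Hence so does the relative boundary of $T$. Such a boundary point $v'$ is a convex combination of at most $n-1$ vertices, and $\|v'\|^2=1+\|v'-v\|^2\le2$. Q.E.D.

**Theorem 2** *Let $g_1,\dots,g_m$ be finite convex functions on $\Re^n$, where $n\ge2$, and let $c\notin\mathcal E$. Assume that $c\in\Omega$, or more generally that $g(x)\le c$ is solvable and has an error bound on every bounded set. Then there exist a nonempty index set $I$ with $|I|\le n-1$ and a vector $\lambda\in\Delta(I)$ such that:*

*(a) the subsystem $g_i(x)\le c_i$, $i\in I$, has no global error bound;*

*(b) $\lambda^T(b-c)\ge0$ for all $b\in\mathcal E$;*

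*(c) no vector $b\ge c$ with $b_I=c_I$ belongs to $\mathcal E$.*

Proof. Fix $\hat x\in\mathcal S(c)$. Let $K$ be the recession cone of $\mathcal S(c)$ and $K^o$ its polar. We first show that the subgradients of $f_c$ are bounded away from zero on $(\hat x+K^o)\setminus\mathcal S(c)$.

Since $K\cap K^o=\{0\}$, the set $\mathcal S(c)\cap(\hat x+K^o)$ is compact. It lies in an open ball of some radius $\rho$ about $\hat x$. By compactness, there is $\kappa>0$ such that $f_c\ge\kappa$ at all points of $\hat x+K^o$ at distance $\rho$ from $\hat x$. If $x\in\hat x+K^o$, $\|x-\hat x\|\ge\rho$ and $v\in\partial f_c(x)$, convexity gives

$$\|v\|\ge\frac{f_c(x)-f_c(\hat x)}{\|x-\hat x\|}\ge\frac\kappa\rho.$$

At infeasible points inside the ball, (2) and the error bound on the ball give a positive lower bound on $\|v\|$. This proves the assertion.

By Lemma 1, there are points $x^k$ with $f_c(x^k)>0$ and subgradients $v^k\in\partial f_c(x^k)$ tending to zero. For large $k$ we therefore have $x^k-\hat x\notin K^o$. Choose $d^k\in K$ with $(d^k)^T(x^k-\hat x)>0$.

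Write $v^k$ as a convex combination of vectors $v_i^k\in\partial g_i(x^k)$ with $i$ active. Since $g_i$ is bounded above on the ray $\hat x+\Re_+d^k$, we have $(v_i^k)^Td^k\le0$. Also,

$$(v_i^k)^T(x^k-\hat x)\ge g_i(x^k)-g_i(\hat x)\ge f_c(x^k)>0.$$

Thus Lemma 2 applies. After passing to a subsequence, we obtain a fixed set $I$ of at most $n-1$ indices, all active at every $x^k$, and vectors $\lambda^k\to\lambda$ in $\Delta(I)$ such that

$$\tilde v^k\equiv\sum_{i\in I}\lambda_i^kv_i^k\to0.$$

The function $\max_{i\in I}(g_i-c_i)$ is positive at $x^k$ and has the subgradient $\tilde v^k$ there. The same is true of $f_b$ when $b\ge c$ and $b_I=c_I$. Lemma 1 gives (a) and (c).

Finally, let $b\in\mathcal E$. Once $\gamma(b)\|\tilde v^k\|\le1$, inequality (4) gives

$$(\lambda^k)^T(c-b)\le\gamma(b)\,\|\tilde v^k\|\,\|c-b\|_\infty.$$

Passing to the limit proves (b). Q.E.D.

### 3.3 The characterization

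A system that is solvable for every $b$ satisfies the Slater condition for every $b$. For such systems, the necessary conditions obtained so far are also sufficient.

**Theorem 3** *Let $n\ge2$, $m\ge1$ and $E\subseteq\Re^m$. The following statements are equivalent.*

*(a) $E$ is the error bound set of $m$ finite convex functions on $\Re^n$ for which $g(x)\le b$ is solvable for every $b$.*

*(b) Statement (a) holds with functions of class $C^\infty$.*

*(c) $E$ is an $F_\sigma$ set, and for each $c\notin E$ there exist a nonempty index set $I$ with $|I|\le n-1$ and a vector $\lambda\in\Delta(I)$ such that*

$$\lambda^T(b-c)\ge0\quad\text{for all }b\in E, \tag{7}$$

$$E\cap\{b:\ b\ge c,\ b_I=c_I\}=\emptyset. \tag{8}$$

Proof. Clearly (b) implies (a), and (a) implies (c) by Theorems 1 and 2. Assume (c). If $E=\Re^m$, take $g_i(x)\equiv x_1$ for all $i$. So let $E\ne\Re^m$.

We place blocks of affine functions at widely separated points of a parabola. Each block produces a small subgradient for the right-hand sides in one prescribed region, and only for right-hand sides in a slightly larger region.

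*Step 1: covering the complement of $E$.* Write $E$ as an increasing union of compact, possibly empty, sets $K_j$, $j\ge1$. Given $j$ and a point $c\notin E$, with its $I$ and $\lambda$, define

$$\mu\equiv j\lambda+\frac{e_I}{|I|},\qquad R\equiv j+1,\qquad q(u)\equiv\mu^Tu-\min_{1\le i\le m}u_i.$$

The entries of $\mu$ vanish outside $I$, are at least $1/n$ on $I$, and sum to $R$. Moreover $q(u+\varepsilon e)=q(u)+j\varepsilon$.

We claim that $q(b-c)>0$ for $b\in E$. With $u\equiv b-c$,

$$q(u)=j\lambda^Tu+\Big(\frac1{|I|}\sum_{i\in I}u_i-\min_iu_i\Big).$$

Both terms are nonnegative, the first by (7). If the second vanishes, then $u_i=\min_lu_l$ for all $i\in I$. If the first also vanishes, this common value is zero. Then $u\ge0$ and $u_I=0$, contrary to (8). This proves the claim.

Choose $\eta\in(0,1]$ such that $q(b-c)>3\eta$ for all $b\in K_j$. The open set $\{b:q(b-c)<\eta\}$ contains $c$. For each $j$, countably many of these sets cover $\Re^m\setminus E$. List the selected sets, for all $j$ together, in a sequence indexed by $k\ge1$, with data $c^k,I_k,\mu^k,R_k,q_k,\eta_k$. By construction,

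$$b\notin E\ \Longrightarrow\ \{R_k:q_k(b-c^k)<\eta_k\}\text{ is unbounded}, \tag{9}$$

$$b\in E\ \Longrightarrow\ \{R_k:q_k(b-c^k)\le3\eta_k\}\text{ is bounded}. \tag{10}$$

*Step 2: the blocks.* Write $x=(s,y,t)\in\Re^{n-2}\times\Re\times\Re$, where $s$ is absent if $n=2$. Fix a concave $C^\infty$ function $\varphi:\Re\to\Re$ with $\varphi(t)=\sqrt t$ for $t\ge1$, and set

$$\Gamma(x)\equiv y+\|s\|^2-\varphi(t).$$

Put $L_k\equiv k+\|c^k\|_\infty$ and $N_k\equiv\|c^k\|_\infty+2$. The space

$$Y_k\equiv\Big\{z\in\Re^{I_k}:\sum_{i\in I_k}\mu_i^kz_i=0\Big\}$$

has dimension $|I_k|-1\le n-2$. Hence there is a linear map $s\mapsto(w_{ik}^Ts)_{i\in I_k}$ of $\Re^{n-2}$ onto $Y_k$. In particular, $\sum_i\mu_i^kw_{ik}=0$. Scale this map so that

$$\text{each }z\in Y_k\text{ with }\|z\|_\infty\le nR_k(2L_k+3)\text{ is the image of some }s\text{ with }\|s\|\le\tfrac14. \tag{11}$$

For a number $p_k\ge2$ chosen below, define

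$$D_k(t)\equiv\frac{p_k}2+\frac t{2p_k}-\varphi(t),\qquad \xi_k(x)\equiv N_k+y-\frac{p_k}2-\frac t{2p_k}.$$

Thus

$$\xi_k=N_k+\Gamma-\|s\|^2-D_k(t). \tag{12}$$

The function $D_k$ is the gap between $\varphi$ and its tangent at $p_k^2$. It is convex and nonnegative, vanishes at $p_k^2$, and tends to infinity as $t\to\infty$. Its values at the ends of the interval $Z_k\equiv[p_k^2/4,\,4p_k^2]$ are $p_k/8$ and $p_k/2$. Hence $D_k\ge p_k/8$ outside $Z_k$.

*Block $k$* consists of the affine functions

$$A_{ik}\equiv c_i^k+\xi_k\quad(1\le i\le m),\qquad B_{ik}\equiv c_i^k+w_{ik}^Ts+\frac{\xi_k+2\eta_k}{R_k}\quad(i\in I_k).$$

By (12) and the inequality $w^Ts-\|s\|^2/R\le R\|w\|^2/4$, there is a constant $C_k$, independent of $p_k$, such that every member $P$ of block $k$ satisfies

$$P(x)\le C_k+M-D_k(t)/R_k\quad\text{whenever }M\ge0\text{ and }\Gamma(x)\le M. \tag{13}$$

Choose the $p_k$ successively so that $p_k\ge8R_k(C_k+k)$ and, for $k>1$, $p_k>4p_{k-1}$. The intervals $Z_k$ are then disjoint and tend to infinity, and

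$$P(x)\le M-k\quad\text{whenever }M\ge0,\ \Gamma(x)\le M\text{ and }t\notin Z_k. \tag{14}$$

*Step 3: the functions $g_i$.* The *pieces* of $g_i$ are $\Gamma$, all the $A_{ik}$, and the $B_{ik}$ with $i\in I_k$. Give $\Gamma$ the tolerance zero, and give each member of block $k$ the tolerance

$$\delta_k\equiv\frac{\eta_k}{3R_k}\le\frac16.$$

We use a regularized maximum, as in [5, Chapter I]:

$$g_i(x)\equiv\mathbb E\,\max_P\big(P(x)+\delta_P\zeta_P\big).$$

Here $P$ runs over the pieces of $g_i$ and $\delta_P$ is its tolerance. The $\zeta_P$ are independent random variables with a common even $C^\infty$ density supported in $[-1,1]$.

By (14), only finitely many pieces matter on each bounded set. Thus $g_i$ is finite and convex. It is of class $C^\infty$, because locally $g_i-\Gamma$ is a mollification of $\max(0,a_1,\dots,a_l)$ evaluated at the differences $P-\Gamma$. Since the $\zeta_P$ have mean zero, $g_i\ge P$ for each of its pieces.

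Say that a piece *contributes* to $g_i$ at $x$ if it attains the perturbed maximum with positive probability. Ties have probability zero, so $\nabla g_i(x)$ is a convex combination of the gradients of the contributing pieces. If these pieces all have tolerance at most $\delta$, each of them satisfies

$$P(x)\ge g_i(x)-3\delta. \tag{15}$$

Indeed, if $Q$ is the largest of their values at $x$, then $g_i(x)\le Q+\delta$ and $P(x)+\delta\ge Q-\delta$.

Now let $x=(0,y,0)$ with $y\to-\infty$. Every piece tends to $-\infty$. Once $\Gamma(x)\le0$, the members of block $k$ are at most $-k$, by (14). Hence each $g_i(x)$ tends to $-\infty$, and the system is solvable for every right-hand side.

For the rest of the proof, fix $b$ and put $M\equiv\|b\|_\infty+1$. There is a number $T$, lying to the right of every $Z_k$ with $k<M$, such that

$$\Gamma(x)\le M,\ \ t>T,\ \ t\notin Z_k\ \Longrightarrow\ \text{all members of block }k\text{ are at most }-M-1\text{ at }x. \tag{16}$$

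For $k\ge2M+1$ this follows from (14). For the finitely many other $k$, it follows from (13) when $T$ is large.

*Step 4: the error bound fails if $b\notin E$.* By (9), there are indices $k$ with $q_k(b-c^k)<\eta_k$ and $R_k$ arbitrarily large. We may assume that $k\ge M$ and $p_k^2>T$. We drop the index $k$ from the notation.

Choose $\varepsilon\in(0,1)$ so small that $u\equiv b+\varepsilon e-c$ satisfies $q(u)<\eta$. Note that $\|u\|_\infty\le L$. By (11), there is $s$ with $\|s\|\le1/4$ and

$$w_i^Ts=u_i-\mu^Tu/R,\qquad i\in I.$$

Take $t=p^2$, and choose $y$ so that $\xi(x)=\mu^Tu-2\eta$. Then $\xi(x)<\min_iu_i-\eta$. At this point,

$$B_i=b_i+\varepsilon\quad(i\in I),$$

while for every $i$,

$$A_i<b_i+\varepsilon-\eta,\qquad \Gamma=\xi-N+\|s\|^2<b_i+\varepsilon-1.$$

By (16), the members of all other blocks are at most $-M-1$.

These margins exceed the sums of the tolerances involved. Thus, for $i\in I$, only $B_i$ contributes to $g_i$ at $x$, and $g_i(x)=b_i+\varepsilon$. For $i\notin I$ we have $g_i(x)\le b_i+\varepsilon$. Therefore $f_b(x)=\varepsilon>0$, and

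$$\sum_{i\in I}\frac{\mu_i}R\,\nabla B_i=\frac{\nabla\xi}R\in\partial f_b(x).$$

This subgradient has norm at most $2/R$. Since $R$ can be arbitrarily large, Lemma 1 gives $\gamma(b)=\infty$.

*Step 5: the error bound holds if $b\in E$.* Let $\varepsilon\equiv f_b(x)\in(0,1)$ and $v\in\partial f_b(x)$. We bound $\|v\|$ away from zero, independently of $x$.

We have $\Gamma(x)\le M$. Call a piece *live* if it contributes at $x$ to an active $g_i$. Then $v$ is a convex combination of gradients of live pieces. By (15), every live piece exceeds $-M$ at $x$. We also record that

$$\frac{\partial\Gamma}{\partial y}=\frac{\partial A_{ik}}{\partial y}=1,\qquad\frac{\partial B_{ik}}{\partial y}=\frac1{R_k}. \tag{17}$$

If $t\le T$, then by (14) the live pieces other than $\Gamma$ belong to a finite collection of blocks depending only on $b$. So (17) gives the required bound. If $t>T$ and $t$ lies in no $Z_k$, then only $\Gamma$ is live, by (16), and $\|v\|\ge1$.

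It remains to consider $t>T$ with $t\in Z_k$. Then $k\ge M$, and only $\Gamma$ and members of block $k$ can be live. Drop the index $k$, and put $u\equiv b+\varepsilon e-c$, so that $\|u\|_\infty\le L$. From $A_i\le g_i\le b_i+\varepsilon$ at $x$, we get

$$\xi(x)\le u_i\quad\text{for each }i. \tag{18}$$

*Case 1: every $B_i$, $i\in I$, is live.* By (15), $B_i(x)\ge b_i+\varepsilon-\eta/R$. Multiplying by $\mu_i$ and summing gives $\xi(x)+2\eta\ge\mu^Tu-\eta$. Together with (18), this yields

$$q(b-c)\le q(u)\le3\eta.$$

By (10), $R$ is bounded by a number depending only on $b$. By (17), $\|v\|\ge1/R$.

*Case 2: some $B_l$, $l\in I$, is not live.* Consider the vector $z\in Y$ with $z_i=-(2L+3)$ for $i\in I\setminus\{l\}$. Since $\mu_l\ge1/n$, it satisfies the size restriction in (11). Hence there is $s'$ with $\|s'\|\le1/4$ and $w_i^Ts'=-(2L+3)$ for all $i\in I\setminus\{l\}$. Define

$$d\equiv\Big(s'-\frac{s}{\max(1,\|s\|)},\ -1,\ 0\Big),\qquad\text{so that }\|d\|\le2.$$

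Along $d$, each $A_i$ has derivative $-1$. The derivative of $\Gamma$ is at most

$$\frac{\|s\|}2-\frac{2\|s\|^2}{\max(1,\|s\|)}-1\le-\frac12.$$

For a live $B_i$, (15) and (18) give

$$w_i^Ts\ge u_i-\frac12-\frac{\xi(x)+2\eta}R\ge-2L-2,$$

so its derivative along $d$ is at most $-(2L+3)+(2L+2)=-1$. Thus $v^Td\le-1/2$, and $\|v\|\ge1/4$.

Lemma 1 now gives $\gamma(b)<\infty$. Hence the error bound set of $g$ is $E$. Q.E.D.

Remark. Theorem 3 also accounts for the behavior on $\Omega$ of an arbitrary system of finite convex functions on $\Re^n$, $n\ge2$. Let $H$ be the intersection of all halfspaces $\{b:\lambda^Tb\ge\alpha\}$ that contain $\mathcal E$ and have $\lambda\in\Delta(I)$ for some $I$ with $|I|\le n-1$. Then

$$E\equiv(\mathcal E\cap\Omega)\cup(H\setminus\Omega)$$

is an $F_\sigma$ subset of $H$ that agrees with $\mathcal E$ on $\Omega$. It satisfies condition (c). For $c\in\Omega\setminus E$, this follows from Theorem 2, because $\Omega$ is upward closed. Any other $c\notin E$ lies outside one of the halfspaces defining $H$, and that halfspace gives both (7) and (8).

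When the dimension is free, the answer is simpler and requires no constraint qualification.

**Corollary 1** *A set $E\subseteq\Re^m$ is the error bound set of $m$ finite convex functions on some $\Re^n$ if and only if it is an $F_\sigma$ set and $V\subseteq E\subseteq\operatorname{cl}(V)$ for some upward closed open convex set $V$, possibly empty. In that case one can take $n=m+1$ and functions of class $C^\infty$.*

Proof. Necessity is Theorem 1. For sufficiency, apply Theorem 3 with $n=m+1$ and $I=\{1,\dots,m\}$, so that (8) is automatic. If $V$ is empty, (7) is vacuous. Otherwise each $c\notin E$ can be separated from $V$ by a nonzero vector $\lambda$. This vector is nonnegative because $V$ is upward closed, and normalizing it gives (7). Q.E.D.

The construction also shows that the number $n-1$ in Theorem 2 is sharp.

**Corollary 2** *For each $n\ge2$, there are $n-1$ convex $C^\infty$ functions on $\Re^n$ such that, for every right-hand side, the system satisfies the Slater condition and has no global error bound, while each nonempty proper subsystem has one.*

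Proof. Carry out the construction with $m=n-1$, $E=\emptyset$, and $I=\{1,\dots,m\}$ for every $c$. The full system has the stated properties. For a proper subsystem, repeat Step 5 with its own maximum function. Case 1 cannot occur, because some $B_l$ is a piece of an omitted function. The hypothesis $b\in E$ was used only in Case 1, and Case 2 needs (18) for just one index. Q.E.D.

## 4 Special cases

We now apply these results to several conditions and models considered in [10].

### 4.1 The strong Slater condition

Lewis and Pang [10, Corollary 1] proved that a solvable inequality $f(x)\le0$, with $f$ finite and convex, has a global error bound if $0\notin\operatorname{cl}(\partial f(f^{-1}(0)))$. They also observed that the converse is false. For a given $g$, all failures of the converse lie on the boundary of one convex set.

**Proposition 1** *Let $g$ and $\mathcal U$ be as in Theorem 1. For every $b\notin\operatorname{bd}(\mathcal U)$, and hence for almost every $b$, the following statements are equivalent.*

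*(a) $b\in\mathcal E$.*

*(b) $\mathcal S(b)\ne\emptyset$ and $0\notin\operatorname{cl}(\partial f_b(f_b^{-1}(0)))$.*

*(c) $\gamma$ is bounded on a neighborhood of $b$.*

Proof. Statement (b) implies (a) by the cited result, and (c) implies (a) trivially. If (a) holds and $b\notin\operatorname{bd}(\mathcal U)$, then $b\in\mathcal U$. Now (6) gives (b), and Theorem 1(b) gives (c). Q.E.D.

### 4.2 Two and three variables

In the plane, each inequality has its own threshold.

**Proposition 2** *Let $g_1,\dots,g_m$ be finite convex functions on $\Re^2$. There are $\theta_1,\dots,\theta_m\in[-\infty,\infty]$ such that, for $c\in\Omega$, the global error bound holds if $c_i>\theta_i$ for all $i$ and fails if $c_i<\theta_i$ for some $i$.*

Proof. Let $\theta_i\equiv\inf\{b_i:b\in\mathcal E\}$. The second assertion is immediate. If $c\in\Omega\setminus\mathcal E$, Theorem 2(b) holds with a single index $i$, and so $c_i\le\theta_i$. Q.E.D.

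With three variables, the dependence on a single right-hand side can be very irregular.

**Proposition 3** *For every $F_\sigma$ set $F\subseteq\Re$, there are convex $C^\infty$ functions $g_1,g_2$ on $\Re^3$ such that the system*

$$g_1(x)\le0,\qquad g_2(x)\le\beta$$

*satisfies the Slater condition for all $\beta$ and has a global error bound exactly when $\beta\in F$.*

Proof. Let $E\equiv\{b:b_1>0\}\cup(\{0\}\times F)$. Condition (c) of Theorem 3 holds with $n=3$, $I=\{1,2\}$ and $\lambda=(1,0)$. Q.E.D.

Thus $F$ can be the set of rational numbers or a Cantor set. By Theorem 1(c) and the Baire category theorem, the set of irrational numbers cannot occur in any dimension.

### 4.3 Linear regularity

Closed convex sets $C_1,\dots,C_m$ with a common point are *linearly regular* if $\operatorname{dist}(x,\bigcap_iC_i)$ is at most a constant multiple of $\max_i\operatorname{dist}(x,C_i)$ on $\Re^n$. They are *boundedly linearly regular* if such a constant exists for each bounded set [4]. Theorem 2(a), applied with $g_i=\operatorname{dist}(\cdot,C_i)$ and $c=0$, gives the following result of Helly type.

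**Proposition 4** *A boundedly linearly regular finite family of closed convex sets in $\Re^n$, $n\ge2$, is linearly regular provided that each subfamily with at most $n-1$ members is linearly regular.*

In particular, the two notions coincide in the plane. The counterexample in [10, Example 4], which consists of two sets in $\Re^3$, therefore has the least possible dimension.

### 4.4 The constrained case

Interpolation also holds for the constrained model of [10], where the function may take the value $\infty$. Let $f$ be closed, proper and convex, and let $\mathcal C$ be nonempty, closed and convex. For $p=(a,\beta)\in\Re^n\times\Re$, put

$$\Phi(p)\equiv\{x\in\mathcal C+a:f(x)\le\beta\},\qquad r_p(x)\equiv\max\{\operatorname{dist}(x,\mathcal C+a),\ (f(x)-\beta)_+\}.$$

Measure parameters in the norm $|p|\equiv\max(\|a\|,|\beta|)$. The proof below adapts Robinson's segment argument [15].

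**Proposition 5** *Let $\gamma>0$, and let $p^1,\dots,p^l$ satisfy $\Phi(p^j)\ne\emptyset$ and $\operatorname{dist}(x,\Phi(p^j))\le\gamma\, r_{p^j}(x)$ for all $x$ and $j$. Suppose that their convex hull contains the closed ball of radius $\delta>0$ about $p$, and let $\rho\equiv\max_j|p^j-p|$. Then*

$$\operatorname{dist}(x,\Phi(p))\le\frac{\gamma\rho}\delta\,r_p(x)\quad\text{for all }x\in\Re^n.$$

Proof. We may assume that $r\equiv r_p(x)\in(0,\infty)$. The graph of $\Phi$ is convex, so $\psi\equiv\operatorname{dist}(x,\Phi(\cdot))$ is a convex function. Since $r_{p^j}(x)\le r+\rho$, we have $\psi\le\gamma(r+\rho)$ on the convex hull of the $p^j$.

There is a parameter $p'$ with $|p'-p|=r$ and $x\in\Phi(p')$. The point $p''\equiv p-(\delta/r)(p'-p)$ lies in the convex hull, and $p=(\delta p'+rp'')/(\delta+r)$. Since $\psi(p')=0$ and $\delta\le\rho$,

$$\psi(p)\le\frac r{\delta+r}\,\gamma(r+\rho)\le\frac{\gamma\rho}\delta\,r.$$

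Q.E.D.

## 5 Conclusions and Open Questions

We have determined the error bound sets of finite systems of finite convex functions when the dimension is free. In each fixed dimension $n\ge2$, we have determined them for systems solvable for all right-hand sides.

Three questions remain. First, our fixed-dimension description does not cover the boundary of $\Omega$, where the bound can already fail on bounded sets, as in Example 2. Second, the functions in Theorem 3 use infinitely many blocks. Semialgebraic systems have semialgebraic error bound sets, and Example 1 shows that these need be neither open nor closed, but we do not know exactly which ones occur. Third, the proof of Theorem 2 uses the subdifferential formula for a maximum of finite functions. We have not determined the corresponding number of inequalities for extended-valued functions.
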